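# On One-Sided Similarity in Distributed Approximate Newton Methods: Global Acceleration and Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Li showed that DANE with heavy-ball momentum needs about $\sqrt{\gamma/\mu}\log(1/\epsilon)$ communication rounds near the minimizer, provided that the master's Hessian is within $\gamma$ of the global one. Later methods attain this rate globally, under the same hypothesis or a mean-square version of it. We prove the rate globally under a strictly weaker condition. It follows from either earlier hypothesis, and also from the one-sided inequalities $\nabla^2F\preceq\nabla^2F_j+\gamma I$. On $m$ machines, the one-sided case improves the best previous bound by a factor of up to $m^{1/4}$. We also determine the complexity of linear-span methods when $-\gamma_-I\preceq\nabla^2F_j-\nabla^2F\preceq\gamma_+I$. It is of order $\sqrt{\min\{\gamma_-,\sqrt{\gamma_-\gamma_+}\}/\mu}\,\log(1/\epsilon)$, and the original DANE with Nesterov momentum attains it.

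## 1 Introduction

Communication is often the main cost of fitting a model to data held by many machines. We consider the problem

$$\min_{w\in\mathbb R^p}F(w)=\frac1m\sum_{j=1}^mF_j(w),$$

where $m\ge2$ and $F_j$ is the empirical risk of the $n$ samples on machine $j$. Throughout, each $F_j$ is convex and differentiable, and $F$ is $\mu$-strongly convex with minimizer $w^*$.

Machine 1 is the master. In one *round* it broadcasts a message and every worker replies. In our algorithms a message is one vector of $\mathbb R^p$ and at most one scalar.

### 1.1 Review of DANE and its acceleration

Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The DANE step of Shamir, Srebro and Zhang (2014) is

$$\mathrm{DANE}(y)=\frac1m\sum_{j=1}^m\arg\min_w\Big\{\langle\nabla F(y),w-y\rangle+D_{F_j}(w,y)+\frac\gamma2\|w-y\|^2\Big\}.\tag{1}$$

Its speed depends on the differences $h_j=F_j-F$. Two measures of their size are standard. The first is $\gamma_1=\sup_w\|\nabla^2h_1(w)\|$. The second is the least $\bar\gamma$ such that

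$$\frac1m\sum_j\|\nabla h_j(x)-\nabla h_j(y)\|^2\le\bar\gamma^2\|x-y\|^2\quad\text{for all }x,y.$$

Yuan and Li (2019) keep only the master's subproblem and add heavy-ball momentum. Their main result for this method, DANE-HB, is a bound of order $\sqrt{\gamma_1/\mu}\log(1/\epsilon)$, up to other logarithms. It holds globally for quadratics, and near $w^*$ for objectives with Lipschitz Hessians.

Other algorithms have since removed the locality. Tian et al. (2022) did so with extra logarithmic factors, and Kovalev et al. (2022) without them. Jiang, Rodomanov and Stich (2024b) obtained the global rate with $\bar\gamma$ in place of $\gamma_1$.

**Open issues and motivation.** The square root is optimal for span-type methods (Arjevani and Shamir, 2015), so an improvement in order has to come from the parameter under it. Both $\gamma_1$ and $\bar\gamma$ penalize excess local curvature as much as missing local curvature. To separate the two, suppose that

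$$-\gamma_-I\preceq\nabla^2F_j(w)-\nabla^2F(w)\preceq\gamma_+I\quad\text{for all }j,w.\tag{2}$$

Since $\sum_jh_j=0$, the least such constants are within a factor $m-1$ of each other, and that factor can occur.

- **Question 1.** *Does the accelerated rate hold under a hypothesis that puts no separate limit on excess curvature?*
- **Question 2.** *What is the optimal dependence on $\gamma_-$ and $\gamma_+$, and can a master-only method attain it?*

### 1.2 Overview of the contribution

We introduce a similarity condition indexed by a set of aggregation weights, and a method, DANE-SW, that selects its weights at every step. For uniform weights we also analyze the original step (1) with momentum.

**Highlight of results.** Table 1 compares the guarantees.

| Method | Scope | Rounds | Example 1 with $\gamma_0=\mu$ |
|---|---|---|---|
| DANE-HB (Yuan and Li, 2019) | local | $\sqrt{\gamma_1/\mu}$ | $m^{1/2}$ |
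| Kovalev et al. (2022) | global | $\sqrt{\gamma_1/\mu}$ | $m^{1/2}$ |
| Acc-S-DANE (Jiang et al., 2024b) | global | $\sqrt{\bar\gamma/\mu}$ | $m^{1/4}$ |
| **Theorem 1** | global | $\sqrt{\min\{\gamma_1,\bar\gamma,\gamma_-\}/\mu}$ | $1$ |

*Table 1: Bounds for non-quadratic objectives, omitting constants and logarithms.*

- Theorem 1 answers Question 1. It needs no Lipschitz gradient, Lipschitz Hessian or good starting point, and it allows inexact local solutions.
- Theorems 2 and 3 show that the right parameter under (2) is $\Gamma=\min\{\gamma_-,\sqrt{\gamma_-\gamma_+}\}$. The upper bound is new for $\gamma_-\ll\gamma_+$, and the lower bound is new for $\gamma_-\gg\gamma_+$.
- Theorem 4 gives problems on which master-only span methods lose a factor $\sqrt m$ against (1).

When $\gamma_-=\gamma_+$, our worst-case bound has the same order as the earlier ones, as it must.

### 1.3 Other related work

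For quadratics, (1) preconditions by a harmonic mean of regularized local Hessians (Shamir et al., 2014; Wang et al., 2018), and the one-sided bound reduces to an elementary matrix inequality. Our upper bounds matter because they hold globally for non-quadratic losses. The closest analysis is that of Jiang et al. (2024a,b), and Proposition 1(c) below is essentially their estimate.

We borrow two tools. Acceleration from an upper model goes back to Nesterov (2004); see Mairal (2013) for general surrogates. Debiasing a proximal step by stopping a linearly convergent solver at a random time is the multilevel Monte Carlo technique of Asi et al. (2021) and Carmon et al. (2022).

A separate line of work exploits random sampling of the data (Lee et al., 2017; Hendrikx et al., 2020; Jin et al., 2025). Our theorems do not assume random data. Recent work on Hessian similarity also treats capped participation (Wang, 2026) and SCAFFOLD (Tovmasyan et al., 2026).

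### 1.4 Organization and notation

Section 2 presents the main theorem, Section 3 treats the original DANE, and Section 4 gives the lower bounds. Proofs are in the appendices.

We write $e_j$ for coordinate vectors and $\pi^{\rm u}=(1/m,\dots,1/m)$. Given a starting point $w_{\rm in}$, set $R=\|w_{\rm in}-w^*\|$. A point $w$ is *$\epsilon$-accurate* if $\|w-w^*\|\le\epsilon R$.

## 2 Global Acceleration under a Weaker Similarity Condition

### 2.1 The condition

Let $\mathcal W$ be a nonempty compact set of probability vectors in $\mathbb R^m$, and let $\gamma>0$.

**Definition 1.** The losses are *$(\mathcal W,\gamma)$-related* if the following two conditions hold.

**(A)** For all $\pi\in\mathcal W$ and all $y,x_1,\dots,x_m$,

$$D_F\Big(\sum_j\pi_jx_j,\;y\Big)\le\sum_j\pi_j\Big[D_{F_j}(x_j,y)+\frac\gamma2\|x_j-y\|^2\Big].$$

**(B)** For every pair $x,y$ there is a $\pi\in\mathcal W$ with

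$$\sum_j\pi_jD_{F_j}(x,y)\le D_F(x,y)+\frac\gamma2\|x-y\|^2.$$

Only (B) restricts excess curvature, and its weights may depend on the pair. For uniform weights (B) always holds.

**Proposition 1 (Sufficient conditions).** *The losses are $(\mathcal W,\gamma)$-related in each of the following cases.*

*(a) $\mathcal W=\{e_j:j\in J\}$, and for all $x,y$,*

$$\Big|\min_{j\in J}D_{F_j}(x,y)-D_F(x,y)\Big|\le\frac\gamma2\|x-y\|^2.$$

*For $J=\{1\}$ this follows from the hypothesis $\gamma_1\le\gamma$ of Yuan and Li.*

*(b) $\mathcal W=\{\pi^{\rm u}\}$, and every $h_j+\frac\gamma2\|\cdot\|^2$ is convex. This holds if $\gamma_-\le\gamma$.*

*(c) $\mathcal W=\{\pi^{\rm u}\}$ and $\bar\gamma\le\gamma$. This holds if $\sqrt{\gamma_-\gamma_+}\le\gamma$.*

**Example 1 (Private features).** Split $w$ into blocks $w_{[1]},\dots,w_{[m]}$, and let $F_j(w)=G(w)+m\,r(w_{[j]})$. Here $G$ is any $\mu$-strongly convex loss, and $r$ is convex with $\sup\|\nabla^2r\|=\gamma_0$. The matrix $\nabla^2h_j$ equals $(m-1)\nabla^2r$ on block $j$ and $-\nabla^2r$ on the other blocks. Hence

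$$\gamma_-=\gamma_0,\qquad\bar\gamma=\sqrt{m-1}\,\gamma_0,\qquad\gamma_1=(m-1)\gamma_0,$$

whichever machine is the master.

**Example 2 (The useful machine varies).** Let $p=1$ and $m=3$. Take $r$ with $0\le r''\le r''(0)=1$ and $r''=0$ outside $[-1,1]$. For $a>1$, put $r_\pm(w)=r(w\pm a)$ and

$$F_3=\tfrac\mu2w^2,\qquad F=F_3+r_++r_-,\qquad F_1=F+r_+,\qquad F_2=F+r_-.$$

Then $\gamma_1$, $\gamma_-$ and $\bar\gamma$ are all at least $\sqrt{2/3}$. On the other hand, $0\le D_{r_\pm}(x,y)\le2|x-y|$, and one of the two divergences vanishes unless $|x-y|\ge2(a-1)$. So case (a) holds with $J=\{1,2\}$ and $\gamma=2/(a-1)$, which can be arbitrarily small.

### 2.2 The DANE-SW algorithm

Set $\lambda=24\gamma$ and $\tau=\sqrt{\mu/(5(\lambda+\mu))}$. The basic step has a center $y$ and an anchor $u$, and it takes two rounds.

> **Step$(y,u)$**
>
> 1. Aggregate and broadcast $\nabla F(u)$.
> 2. Machine $j$ forms
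> $$P_j(w)=\langle\nabla F(u),w-u\rangle+D_{F_j}(w,u)+\gamma\|w-u\|^2+\frac\lambda2\|w-y\|^2.$$
> With any deterministic solver it finds $x_j$ such that $\|\nabla P_j(x_j)\|\le5\gamma\|x_j-u\|$. It reports $x_j$ and the score $s_j=P_j(x_j)-\frac\gamma2\|x_j-u\|^2$.
> 3. The master picks $\pi\in\mathcal W$ minimizing $\sum_j\pi_js_j$, breaking ties by a fixed rule, and returns $\sum_j\pi_jx_j$.

> **Algorithm 1: DANE with selected weights (DANE-SW)**
>
> Set $w^{(0)}=z^{(0)}=\mathrm{Step}(w_{\rm in},w_{\rm in})$. For $t=0,1,\dots$:
>
> 1. Set $y=u_0=(w^{(t)}+\tau z^{(t)})/(1+\tau)$.
> 2. Draw a fresh $K\ge1$ with $\mathbb P(K=k)=2^{-k}$. Compute $u_k=\mathrm{Step}(y,u_{k-1})$ for $k=1,\dots,K$.
> 3. Set $\hat g=(\lambda+\mu)2^K(u_{K-1}-u_K)$.
> 4. Set $w^{(t+1)}=u_1$ and $z^{(t+1)}=(1-\tau)z^{(t)}+\tau y-\tau\hat g/\mu$.

### 2.3 Convergence results for strongly convex functions

**Theorem 1 (Global rate of DANE-SW).** *Suppose that the losses are $(\mathcal W,\gamma)$-related. From any starting point, Algorithm 1 uses four rounds per iteration in expectation and satisfies*

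$$\mathbb E\,F(w^{(t)})-F(w^*)\le24\gamma R^2(1-\tau)^t.$$

*For $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$ it reaches an $\epsilon$-accurate point within*

$$O\Big(\sqrt{1+\frac\gamma\mu}\;\log\frac{2(\gamma+\mu)}{\mu\epsilon\delta}\Big)$$

*rounds. The hidden constant is absolute.*

**Remark 1.** By Proposition 1, the theorem gives the order of the bounds of Yuan and Li, Kovalev et al. and Jiang et al. as special cases. Examples 1 and 2 show that its hypothesis is strictly weaker than theirs. The algorithm is randomized, while theirs are deterministic. The next section removes the randomness for uniform weights.

## 3 Momentum Acceleration of the Original DANE

### 3.1 A deterministic rate

> **Algorithm 2: DANE with momentum (DANE-M)**
>
> Put $\theta=\sqrt{\mu/(\mu+\gamma)}$ and $w^{(-1)}=w^{(0)}=\mathrm{DANE}(w_{\rm in})$. Iterate
> $$w^{(t+1)}=\mathrm{DANE}\Big(w^{(t)}+\frac{1-\theta}{1+\theta}\big(w^{(t)}-w^{(t-1)}\big)\Big).$$

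**Theorem 2 (Global rate of DANE-M).** *Suppose that each $F_j$ is $\mu$-strongly convex and that (A) holds for $\mathcal W=\{\pi^{\rm u}\}$. Then Algorithm 2 uses two rounds per iteration and satisfies*

$$F(w^{(t)})-F(w^*)\le\frac{\gamma R^2}2\Big(1-\sqrt{\frac\mu{\mu+\gamma}}\Big)^t.$$

*Under (2), one may take $\gamma=\Gamma=\min\{\gamma_-,\sqrt{\gamma_-\gamma_+}\}$.*

Lower deviations of positive semidefinite matrices can be controlled without boundedness (compare Oliveira, 2016). This gives the following stochastic consequence.

**Corollary 1.** *Let $N=mn$ quadratic sample losses have Hessians $\mu I+A_i$ with $A_i\succeq0$, and partition them evenly and uniformly at random. For $r\in(1,2]$, put $L_r=\|\frac1N\sum_iA_i^r\|^{1/r}>0$. With probability at least $1-\delta$, Theorem 2 applies with*

$$\gamma=2L_r\Big(\frac{\log(mp/\delta)}n\Big)^{1-1/r}.$$

**Remark 2.** For $r=2$ this gives $\tilde O(1+\sqrt{L_2/\mu}\,n^{-1/4})$ rounds. That is the stochastic rate of DANE-HB, with a second moment replacing the largest sample curvature $L$. The corollary is intended for heavy tails. When $L$ is comparable to $L_2$, the bound $\tilde O(1+\sqrt{L/(n\mu)})$ of Hendrikx et al. (2020) is better.

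### 3.2 Extension to linear models

Let the sample losses be $l_i(x_i^\top w)+\frac\mu2\|w\|^2$, where $l_i$ is $\ell$-smooth and $\sigma$-strongly convex. Let $X_j$ be the feature matrix of machine $j$, put $H_j=\frac\ell nX_jX_j^\top+\mu I$, and let $H$ be the average of the $H_j$. Assuming $\|H_1-H\|\le\gamma$, Yuan and Li obtain $O(\frac\ell\sigma\sqrt{\gamma/\mu}\log^2(1/\epsilon))$ rounds.

**Proposition 2.** *Suppose that the quadratics $\frac12w^\top H_jw$ are $(\{\pi\},\gamma)$-related. Nesterov's method with preconditioner $B=\big(\sum_j\pi_j(H_j+\gamma I)^{-1}\big)^{-1}$ reduces the objective gap by a factor $\epsilon$ in $O\big(\sqrt{\ell/\sigma+\gamma/\mu}\,\log(2/\epsilon)\big)$ rounds.*

For $\pi=e_1$ this is a standard preconditioning argument. For uniform weights it requires only $H\preceq H_j+\gamma I$ for all $j$.

## 4 Lower Bounds and Comparison against Master-Only Methods

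Our hard instances have the form $F_j(w)=\frac12w^\top H_jw-b^\top w$, with $w_{\rm in}=0$.

**Definition 2.** In a *linear-span method*, each machine holds a subspace, initially $\mathrm{span}\{b\}$.

- By local computation, machine $j$ may enlarge its subspace to the smallest $H_j$-invariant subspace containing it.
- A message may contain any number of vectors from the sender's subspace. They are added to the receiver's subspace.
- The output lies in the subspace of some machine.

The method is *master-only* if workers do nothing but evaluate their gradients at vectors sent by the master.

This is the model of Arjevani and Shamir (2015) without coordinate-wise operations. It allows exact solution of all DANE subproblems. It contains the methods in Table 1 and Algorithm 2 when they use exact or gradient-based local solvers.

**Theorem 3 (Lower bound under asymmetric similarity).** *Let $m\ge2$, $\gamma_-\le m\gamma_+$, $\Gamma\ge4\mu$ and $\epsilon\in(0,1/2)$. In sufficiently large dimension there are $\mu$-strongly convex quadratics $F_j$ satisfying (2) on which every linear-span method needs at least*

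$$\frac1{20}\sqrt{\frac\Gamma\mu}\,\log\frac1{2\epsilon}-1$$

*rounds to find an $\epsilon$-accurate point.*

**Remark 3.** The restriction $\gamma_-\le m\gamma_+$ loses nothing, because (2) always holds with $\gamma_-=(m-1)\gamma_+$. For small $\epsilon$, Theorems 2 and 3 match up to an absolute constant. The two halves of (2) therefore have different strengths:

- the lower half alone gives complexity $\Theta(\sqrt{\gamma_-/\mu}\log(1/\epsilon))$;
- the upper half alone gives complexity $\Theta(m^{1/4}\sqrt{\gamma_+/\mu}\log(1/\epsilon))$.

**Theorem 4 (Workers must solve subproblems).** *Let $m\ge3$ and $\epsilon\in(0,1)$. In sufficiently large dimension there are $\mu$-strongly convex quadratics with $\gamma_-\le\mu$ such that, whichever machine is the master, every master-only linear-span method needs at least*

$$\frac{\sqrt m}6\log\frac1{2\epsilon\sqrt m}-1$$

*rounds to find an $\epsilon$-accurate point. Algorithm 2 needs $O(\log(2/\epsilon))$ rounds on the same instance.*

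## 5 Conclusions

The analysis supports three conclusions.

1. **One-sided similarity suffices for global acceleration.** Excess local curvature needs no separate bound.
2. **The two sides are not interchangeable.** The optimal parameter for linear-span methods is $\min\{\gamma_-,\sqrt{\gamma_-\gamma_+}\}$.
3. **Averaging can be essential.** Leaving all subproblems to the master can cost a factor $\sqrt m$.

We have not extended the lower bounds to arbitrary protocols. We also leave open a deterministic version of Theorem 1 for general $\mathcal W$ with the same message size and rate.

## Appendix A: Auxiliary Lemmas

The first lemma is Nesterov's potential argument with a random slope.

**Lemma A.1.** *Let $\Lambda\ge\mu$, $\alpha=\sqrt{\mu/\Lambda}$ and $y=(w+\alpha z)/(1+\alpha)$. Suppose that a point $w^+$ and a random vector $\hat g$ with mean $g$ satisfy, for all $x$,*

$$F(x)\ge F(w^+)+\langle g,x-y\rangle+\frac\mu2\|x-y\|^2+\frac{\mathbb E\|\hat g\|^2}{2\Lambda}.\tag{A.1}$$

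*Put $z^+=(1-\alpha)z+\alpha y-\alpha\hat g/\mu$ and $V(w,z)=F(w)-F(w^*)+\frac\mu2\|z-w^*\|^2$. Then $\mathbb E\,V(w^+,z^+)\le(1-\alpha)V(w,z)$.*

*Proof.* Normalize $w^*=0$ and $F(w^*)=0$. Since $\alpha(z-y)=y-w$,

$$q:=\alpha\big((1-\alpha)z+\alpha y\big)=(1-\alpha)(y-w)+\alpha y.$$

Expanding $\|z^+\|^2$ and using convexity of the squared norm gives

$$\frac\mu2\mathbb E\|z^+\|^2\le\frac{(1-\alpha)\mu}2\|z\|^2+\frac{\alpha\mu}2\|y\|^2-\langle g,q\rangle+\frac{\mathbb E\|\hat g\|^2}{2\Lambda}.$$

Combining (A.1) at $x=w$ and $x=0$, with weights $1-\alpha$ and $\alpha$, gives

$$F(w^+)\le(1-\alpha)F(w)+\langle g,q\rangle-\frac{\alpha\mu}2\|y\|^2-\frac{\mathbb E\|\hat g\|^2}{2\Lambda}.$$

Add the two inequalities. ∎

In the lower bounds, a vector consists of a fixed number of blocks, each indexed by $1,\dots,d$. Let $E_k$ be the space of vectors supported on indices at most $k$ in every block.

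**Lemma A.2.** *Suppose that $\mu I\preceq H\preceq CI$, with $C$ independent of $d$, and that $H$ couples only indices differing by at most one. Let $\rho=(1-s)/(1+s)$ with $0<s\le\sqrt3/2$. Let each block of $\tilde w$ be a fixed multiple of $(\rho^i)_{i\le d}$, and suppose that $H\tilde w$ vanishes at indices $2,\dots,d-1$.*

*If $b\in E_1$ is the part of $H\tilde w$ at index 1, then $\|H^{-1}b-\tilde w\|\to0$ as $d\to\infty$. Moreover, $\log(1/\rho)\le4s$.*

*Proof.* The vector $H\tilde w-b$ is supported at index $d$ and depends only on entries $d-1$ and $d$ of $\tilde w$. Its norm is therefore $O(\rho^d)$, and $\|H^{-1}\|\le1/\mu$. The function $\log\frac{1+s}{1-s}-4s$ is convex on $[0,\sqrt3/2]$ and nonpositive at both endpoints. ∎

## Appendix B: Proofs for Section 2

### B.1 Proof of Proposition 1

(a) Conditions (A) and (B) are the two halves of the stated inequality. For $J=\{1\}$, Taylor's formula gives $|D_{h_1}(x,y)|\le\frac{\gamma_1}2\|x-y\|^2$.

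For uniform weights, (B) holds because $\frac1m\sum_jD_{F_j}=D_F$. It remains to check (A). Write $\bar x=\frac1m\sum_jx_j$.

(b) The hypothesis gives $D_{F_j}(x_j,y)+\frac\gamma2\|x_j-y\|^2\ge D_F(x_j,y)$. Average over $j$ and use convexity of $D_F(\cdot,y)$.

(c) Put $v^2=\frac1m\sum_j\|x_j-\bar x\|^2$. Convexity of $D_{F_j}(\cdot,y)$ and the identity $\sum_j(x_j-\bar x)=0$ give

$$\frac1m\sum_jD_{F_j}(x_j,y)\ge D_F(\bar x,y)+\frac1m\sum_j\langle\nabla h_j(\bar x)-\nabla h_j(y),x_j-\bar x\rangle.$$

By Cauchy–Schwarz, the last term is at least

$$-\bar\gamma\|\bar x-y\|\,v\ge-\frac{\bar\gamma}2\big(\|\bar x-y\|^2+v^2\big)=-\frac{\bar\gamma}{2m}\sum_j\|x_j-y\|^2.$$

This proves (A).

The bound $\bar\gamma^2\le\gamma_-\gamma_+$ follows by the argument of Bhatia and Davis (2000). Let $\Delta_j$ be the average of $\nabla^2h_j$ over the segment from $y$ to $x$. By (2), $(\gamma_+I-\Delta_j)(\gamma_-I+\Delta_j)\succeq0$. Averaging over $j$ and using $\sum_j\Delta_j=0$ gives $\frac1m\sum_j\Delta_j^2\preceq\gamma_-\gamma_+I$. Finally, $\nabla h_j(x)-\nabla h_j(y)=\Delta_j(x-y)$. ∎

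### B.2 Proof of Theorem 1

Fix $y$, let $\Phi=F+\frac\lambda2\|\cdot-y\|^2$, and let $v$ be the minimizer of $\Phi$.

**Lemma B.1.** *For every $u$, the point $u^+=\mathrm{Step}(y,u)$ satisfies*

$$\Phi(u^+)-\Phi(v)\le\frac\lambda{16}\|u-v\|^2,\qquad\|u^+-v\|^2\le\frac18\|u-v\|^2.$$

*Proof.* The function $P_j$ is $26\gamma$-strongly convex. The stopping rule therefore gives

$$P_j(x_j)-\min P_j\le\frac{\|\nabla P_j(x_j)\|^2}{52\gamma}\le\frac\gamma2\|x_j-u\|^2.$$

Hence $s_j\le\min P_j\le P_j(v)$.

For the selected weights $\pi$, condition (A) and convexity of $\|\cdot-y\|^2$ give

$$\Phi(u^+)-F(u)\le\sum_j\pi_js_j.$$

Let $\pi'$ be the weights that (B) provides for the pair $(v,u)$. By the selection rule,

$$\sum_j\pi_js_j\le\sum_j\pi'_js_j\le\sum_j\pi'_jP_j(v)\le\Phi(v)-F(u)+\frac{3\gamma}2\|v-u\|^2.$$

Since $3\gamma/2=\lambda/16$, the first claim follows. The second follows from $\lambda$-strong convexity of $\Phi$. ∎

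*Proof of the theorem.* Condition on all earlier iterations. Then $y$ and the infinite sequence $u_0=y$, $u_k=\mathrm{Step}(y,u_{k-1})$ are fixed, and only $K$ is random. Put $r=\|y-v\|$. Lemma B.1 gives $\|u_k-v\|\le8^{-k/2}r$.

**Moments of $\hat g$.** The series for the mean converges absolutely and telescopes:

$$g:=\mathbb E\hat g=(\lambda+\mu)\sum_{k\ge1}(u_{k-1}-u_k)=(\lambda+\mu)(y-v).$$

For the second moment,

$$\frac{\mathbb E\|\hat g\|^2}{(\lambda+\mu)^2}=\sum_{k\ge1}2^k\|u_{k-1}-u_k\|^2\le(1+8^{-1/2})^2r^2\sum_{k\ge1}2^k8^{1-k}\le5r^2.\tag{B.1}$$

**The model inequality.** We have $\|u_1-y\|\ge(1-8^{-1/2})r\ge r/2$. Hence

$$F(u_1)=\Phi(u_1)-\frac\lambda2\|u_1-y\|^2\le\Phi(v)+\frac{\lambda r^2}{16}-\frac{\lambda r^2}8\le\Phi(v).$$

Since $\Phi$ is $(\lambda+\mu)$-strongly convex, for every $x$,

$$\begin{aligned}F(x)&\ge F(u_1)+\frac{\lambda+\mu}2\|x-v\|^2-\frac\lambda2\|x-y\|^2\\&=F(u_1)+\langle g,x-y\rangle+\frac\mu2\|x-y\|^2+\frac{\lambda+\mu}2r^2.\end{aligned}\tag{B.2}$$

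By (B.1), this implies (A.1) with $\Lambda=5(\lambda+\mu)$. Lemma A.1 shows that each iteration multiplies $\mathbb EV$ by at most $1-\tau$.

**Initialization.** Apply the first line of (B.2) with $y=w_{\rm in}$ and $x=w^*$. It gives $F(w^{(0)})-F(w^*)\le\lambda R^2/2$. By strong convexity, $V(w^{(0)},z^{(0)})\le\lambda R^2$. This proves the bound in expectation.

**Counting rounds.** An iteration uses $2K$ rounds, and $\mathbb EK=2$. Take

$$T=\Big\lceil\frac1\tau\log\frac{96(\gamma+\mu)}{\mu\epsilon^2\delta}\Big\rceil.$$

Then $\mathbb E\|w^{(T)}-w^*\|^2\le\epsilon^2R^2\delta/2$. By Markov's inequality, $w^{(T)}$ is $\epsilon$-accurate except with probability $\delta/2$.

The sum of the $T$ values of $K$ is the number of fair coin tosses needed to obtain $T$ heads. By Hoeffding's inequality it exceeds $4T$ with probability at most $e^{-T/2}$. This is at most $\delta/2$, because $\tau<1/2$. So $8T+2$ rounds suffice with probability at least $1-\delta$. ∎

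## Appendix C: Proofs for Section 3

### C.1 Proof of Theorem 2

Let $Q_j$ be the objective in (1), with minimizer $x_j$, and let $w^+=\frac1m\sum_jx_j$. Strong convexity gives

$$Q_j(x)\ge Q_j(x_j)+\frac{\mu+\gamma}2\|x-x_j\|^2.$$

Average over $j$. The left side becomes $F(x)-F(y)+\frac\gamma2\|x-y\|^2$. By (A), the average of $Q_j(x_j)$ is at least $F(w^+)-F(y)$. By convexity of the squared norm,

$$F(x)+\frac\gamma2\|x-y\|^2\ge F(w^+)+\frac{\mu+\gamma}2\|x-w^+\|^2.\tag{C.1}$$

This is (A.1) with $\Lambda=\mu+\gamma$ and the deterministic slope $\hat g=\Lambda(y-w^+)$.

With this slope, the update in Lemma A.1 simplifies to $z^+=w+(w^+-w)/\theta$. The next center is then $w^++\frac{1-\theta}{1+\theta}(w^+-w)$, as in Algorithm 2. Thus $V$ contracts by the factor $1-\theta$ in each iteration.

Applying (C.1) with $y=w_{\rm in}$ and $x=w^*$ gives $V(w^{(0)},w^{(0)})\le\gamma R^2/2$. The choice $\gamma=\Gamma$ is allowed by Proposition 1(b,c). ∎

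### C.2 Proof of Corollary 1

We use two published facts about symmetric matrices.

- For fixed $B$ and random $Y$, $\mathbb E\operatorname{tr}e^{B+Y}\le\operatorname{tr}\exp(B+\log\mathbb Ee^Y)$ (Tropp, 2012, Corollary 3.3).
- The expected trace exponential of a sum sampled without replacement is at most that of the sum sampled with replacement (Gross and Nesme, 2010).

For $a\ge0$ we have $e^{-a}\le1-a+a^r$. Let $A$ be a uniformly chosen $A_i$, with mean $\bar A$. For $\eta>0$,

$$\log\mathbb Ee^{-\eta A}\preceq\mathbb Ee^{-\eta A}-I\preceq-\eta\bar A+\eta^rL_r^rI.$$

Use the second fact, and then the first fact $n$ times. This gives

$$\mathbb E\operatorname{tr}\exp\big(n\eta(\nabla^2F-\nabla^2F_j)\big)\le p\exp(n\eta^rL_r^r).$$

Put $\chi=\log(mp/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\lambda_{\max}(\nabla^2F-\nabla^2F_j)\le\eta^{r-1}L_r^r+\frac\chi{n\eta}\quad\text{for all }j.$$

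Choose $\eta=(\chi/n)^{1/r}/L_r$ and apply Proposition 1(b). ∎

### C.3 Proof of Proposition 2

Lagrange multipliers give

$$v^\top Bv=\min\Big\{\sum_j\pi_jv_j^\top(H_j+\gamma I)v_j\;:\;\sum_j\pi_jv_j=v\Big\}.$$

So (A) gives $H\preceq B$. Taking every $v_j=v$ and using (B) gives $B\preceq H+2\gamma I$.

Let $G=\frac\sigma\ell(H-\mu I)+\mu I$. Then $H\preceq\frac\ell\sigma G$, $I\preceq G/\mu$, and

$$\|x-y\|_G^2\le2D_F(x,y)\le\|x-y\|_H^2.$$

In the $B$-norm, $F$ is therefore 1-smooth and $(\ell/\sigma+2\gamma/\mu)^{-1}$-strongly convex. In that norm and with that convexity constant, the step $w^+=y-B^{-1}\nabla F(y)$ satisfies (A.1) with $\Lambda=1$ and $\hat g=B^{-1}\nabla F(y)$. The step costs two rounds. Apply Lemma A.1 starting from $z=w$, where $V$ is at most twice the objective gap. ∎

## Appendix D: Proofs for Section 4

### D.1 Proof of Theorem 3

If $\gamma_+>\gamma_-$, replace $\gamma_+$ by $\gamma_-$; this leaves $\Gamma$ unchanged. So assume $\gamma_+\le\gamma_-\le m\gamma_+$. Put

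$$c=\frac\Gamma4=\frac{\sqrt{\gamma_-\gamma_+}}4,\qquad M=\frac{\gamma_-}2.$$

Then $\mu\le c\le M/2$.

**Construction.** Write $w=(x,z_1,\dots,z_m)$ with blocks in $\mathbb R^d$. Define $(d-1)\times d$ matrices $U$ and $S$ by

$$(Ux)_i=\frac{x_i-x_{i+1}}2,\qquad(Sz)_i=\frac{z_i+z_{i+1}}2.$$

They satisfy $UU^\top+SS^\top=I$. Hence $w^\top\Pi_jw=\|Ux+Sz_j\|^2$ defines an orthogonal projection $\Pi_j$. Let $Z_j$ be the orthogonal projection onto the blocks $z_i$ with $i\ne j$, and set

$$H_j=\mu I+c\,\Pi_j+MZ_j,\qquad H=\frac1m\sum_jH_j.$$

Every machine holds the whole chain $Ux$. It sees the chain only through a slack block $z_j$, which the other machines penalize.

**Similarity.** Put $\|z\|^2=\sum_i\|z_i\|^2$ and $\bar z=\frac1m\sum_iz_i$. Then

$$w^\top(H_j-H)w=c\|Ux+Sz_j\|^2-\frac cm\sum_i\|Ux+Sz_i\|^2-M\|z_j\|^2+\frac Mm\|z\|^2.$$

This is at least $-(c+M)\|w\|^2\ge-\gamma_-\|w\|^2$.

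For the upper bound, expand the squares; the terms $\|Ux\|^2$ cancel. Using $\|U\|,\|S\|\le1$ and $\|\bar z\|\le\|z\|/\sqrt m$,

$$\begin{aligned}w^\top(H_j-H)w&\le2c\|x\|\|z_j\|-(M-c)\|z_j\|^2+\frac{2c}{\sqrt m}\|x\|\|z\|+\frac Mm\|z\|^2\\&\le\Big(\frac{2c^2}M+\frac c{\sqrt m}+\frac Mm\Big)\|w\|^2.\end{aligned}$$

The three coefficients are at most $\gamma_+/4$, $\gamma_+/4$ and $\gamma_+/2$. So (2) holds.

**Progress per round.** We have $Z_jE_k\subseteq E_k$, $Z_j\Pi_j=0$ and $\Pi_j^2=\Pi_j$. The space $E_k+\Pi_jE_k$ is therefore $H_j$-invariant, and it lies in $E_{k+1}$. A phase of local computation thus advances the largest known index by at most one.

We will take $b\in E_1$. There is one local phase before the first message and one after each broadcast or reply. After $T$ rounds the output lies in $E_{2T+2}$.

**The minimizer.** Put $C=m\mu+(m-1)M$, so that $C\ge2c$. Define

$$s^2=\frac{\mu(1+c/C)}{\mu+c},\qquad\rho=\frac{1-s}{1+s},\qquad\zeta=-\frac\mu{Cs}.$$

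Then $s^2\le\min\{3/4,\,6\mu/\Gamma\}$ and $cs(s+\zeta)=\mu(1-s^2)$.

Let $\tilde w$ have entries $x_i=\rho^i$ and $(z_j)_i=\zeta\rho^i$. Then $(Ux+Sz_j)_i=\frac{1+\rho}2(s+\zeta)\rho^i$. Use the identity $(1+\rho)^2/(4\rho)=1/(1-s^2)$. For $2\le i\le d-1$, the entries of $H\tilde w$ in the blocks $x$ and $z_j$ are, respectively,

$$\Big(\mu-\frac{cs(s+\zeta)}{1-s^2}\Big)\rho^i=0,\qquad\frac1m\Big(C\zeta+\frac{c(s+\zeta)}{1-s^2}\Big)\rho^i=0.$$

Choose $b$ as in Lemma A.2. For each fixed $k$, $\mathrm{dist}(w^*,E_k)/\|w^*\|\to\rho^k$ as $d\to\infty$. Only finitely many $T$ lie below the claimed bound. Take $d$ so large that the ratio is at least $\rho^k/2$ for all the corresponding $k=2T+2$.

An $\epsilon$-accurate output then requires $\rho^{2T+2}\le2\epsilon$. Since $\log(1/\rho)\le4s\le10\sqrt{\mu/\Gamma}$, the theorem follows. ∎

### D.2 Proof of Theorem 4

Let $A=\frac14\,\mathrm{tridiag}(-1,2,-1)\in\mathbb R^{d\times d}$, so that $0\preceq A\preceq I$. Use $m$ blocks. Let $H_j$ be block diagonal, equal to $(m+1)\mu I$ on block $j$ and to $\mu I+m\mu A$ on every other block.

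Every block of the average $H$ is $2\mu I+(m-1)\mu A$. Thus $H-H_j$ equals $-(m-1)\mu(I-A)$ on block $j$ and $\mu(I-A)$ elsewhere. So $\gamma_-\le\mu$, and Theorem 2 with $\gamma=\mu$ gives the upper bound.

Put $s^2=2/(m+1)$ and $\rho=(1-s)/(1+s)$. Then $8\rho=(m-1)(1-\rho)^2$. Hence the vector $\tilde w$ whose blocks all equal $(\rho^i)_{i\le d}$ satisfies the hypotheses of Lemma A.2. Choose $b$ accordingly.

Suppose that machine $j$ is the master. Its Hessian is a multiple of the identity on block $j$, so its local computation cannot extend the support in that block. One round of worker gradients extends the support by at most one index. After $T$ rounds, block $j$ of the output vanishes beyond index $T+1$.

For large $d$, as in D.1, the error is at least $\rho^{T+1}\|w^*\|/(2\sqrt m)$. Since $\log(1/\rho)\le4s\le6/\sqrt m$, the lower bound follows. ∎
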